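\documentclass{llncs}
\usepackage{amsmath,amssymb,xspace}

\newcommand{\nvalue}{\mbox{\textsc{NValue}}\xspace}
\newcommand{\atmost}{\mbox{\textsc{AtMostNValue}}\xspace}
\newcommand{\atleast}{\mbox{\textsc{AtLeastNValue}}\xspace}
\newcommand{\alldiff}{\mbox{\textsc{All-Different}}\xspace}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\rng}{\mathit{range}}
\newcommand{\card}{\mathit{card}}
\spnewtheorem*{running}{Running Example}{\bfseries}{\itshape}

\begin{document}
\sloppy
\title{A short proof for the decomposition of the \nvalue constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Bessiere, Katsirelos, Narodytska, Quimper and Walsh showed that a
decomposition into arithmetic constraints achieves bound and range
consistency on the \nvalue constraint. For $n$ variables with values in
$1,\ldots,d$, it takes $O(nd^2)$ space and, in their cost model, $O(nd^3)$
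time down a branch of the search tree. We give a short, self-contained proof
of this theorem. To support a value $v$, we take the upper bound of each
counter whose interval contains $v$ and the lower bound of every other
counter. These numbers say which values to use for \atmost, and which values
may be repeated for \atleast. The same proof covers a variant of the
decomposition that achieves either consistency in $O(nd^2)$ time in the same
model.
\end{abstract}

\section{Introduction}

Replacing a global constraint by primitive constraints often loses pruning.
Bessiere, Katsirelos, Narodytska, Quimper and Walsh \cite{nvalue} proved that
no loss is necessary for bound or range consistency on \nvalue, the constraint
that counts the distinct values taken by $n$ variables. They split it into
\atmost and \atleast, and decompose each half using one counter for each
interval of the values $1,\ldots,d$. Propagation on the result prunes exactly
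as much as on the global constraint.

The only proof of this that we know is theirs \cite{nvalue,nvalue09}. It
first determines the least and greatest possible numbers of distinct values,
then separates the case in which the count is forced to an extreme, and
follows the propagation in that case. For \atmost, it uses the min--max
theorem relating disjoint intervals to points that hit all intervals. For
\atleast, it builds a matching from maximal saturated intervals, shows by
augmenting paths that the matching is maximum, and finally appeals to an
earlier result on \alldiff \cite{alldiff}.

In this paper, we construct supports directly from the bounds left by
propagation. The main step is Lemma~\ref{lem:hat}. Given a value $v$, put the
counters whose intervals contain $v$ at their upper bounds, and the others at
their lower bounds. No sum in the decomposition then has more than one term
raised to its upper bound, and one such term is just what bound consistency
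allows. The resulting numbers yield a support for \atmost at once, and a
support for \atleast after one greedy pass. We never determine the extreme
numbers of values, or describe which values get pruned. Nor do we use any
theorem on matchings, interval graphs or \alldiff.

Theorems~\ref{thm:most} to~\ref{thm:nvalue} below recover the main result of
\cite{nvalue} (Theorems 2 to 4 there), with the same decomposition, cost model
and complexity. One argument handles both bound and range consistency. As a
by-product, a change in the channeling constraints gives $O(nd^2)$ time
throughout (Theorem~\ref{thm:fast}). This includes range consistency on
\atleast and \nvalue, where the bound in \cite{nvalue} is $O(nd^3)$.

\section{Background}

Each variable $Y$ has a finite domain $\dom(Y)$ of integers. Its
\emph{bounds} are $\min(Y)$ and $\max(Y)$, and $\rng(Y)$ is the integer
interval between them. A \emph{bound support} of $Y=y$ on a constraint is a
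satisfying assignment in which $Y=y$ and every variable lies in its range. The
constraint is \emph{bound consistent} (BC) iff both bounds of each of its
variables have bound supports. It is \emph{range consistent} (RC) iff all
values in their domains do.

Both properties are preserved when we take the variable-by-variable union of
two families of domains. So if we ask for BC or RC on each of some
constraints, either no non-empty subdomains meet the request, or there are
largest ones that do. In the first case propagation \emph{fails}. In the
second it computes these largest subdomains, which we call the
\emph{closure}.

The variables $X_1,\ldots,X_n$ take values in $[1,d]$, and their domains may
have holes. Costs are measured as in \cite{nvalue}. Time is summed down a
branch of the search tree, each domain change wakes a constraint at most once,
sum and channeling constraints have optimal propagators, and constraints may
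be processed in any order. For the costs only, we assume that the count
variable $N$ has $O(n+d)$ values.

\section{\nvalue constraint}

Let $\card(S)$ be the number of distinct values in an assignment $S$ to
$X=[X_1,\ldots,X_n]$. The constraints $\nvalue(X,N)$, $\atmost(X,N)$ and
$\atleast(X,N)$ state that $\card(X)=N$, $\card(X)\le N$ and $\card(X)\ge N$,
respectively.

\subsection{Pyramid decomposition}

The decomposition of \cite{nvalue} introduces variables $A_{ilu}\in[0,1]$,
$M_{lu}\in[0,\min(u-l+1,n)]$ and $E_{lu}\in[0,n]$. Informally, $M_{lu}$ counts
the values used in $[l,u]$ and $E_{lu}$ counts their repetitions. With indices
$1\le i\le n$, $1\le l\le u\le d$ and $1\le k<u$, the constraints are:
\begin{align}
A_{ilu}=1 &\iff X_i\in[l,u] \label{c:chan}\\[3pt]
M_{lu} &\ge A_{ilu} \label{c:m}\\
M_{1u} &= M_{1k}+M_{(k+1)u} \label{c:msum}\\
M_{1d} &\le N \label{c:mn}\\[3pt]
E_{lu} &\ge \textstyle\sum_{j=1}^n A_{jlu}-(u-l+1) \label{c:e}\\
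E_{1u} &= E_{1k}+E_{(k+1)u} \label{c:esum}\\
N &\le n-E_{1d} \label{c:en}
\end{align}
For \atmost one posts (\ref{c:chan})--(\ref{c:mn}), for \atleast one posts
(\ref{c:chan}) and (\ref{c:e})--(\ref{c:en}), and for \nvalue one posts all
seven.

We treat two modes of propagation together. In \emph{BC mode}, we enforce BC
on the decomposition and compare with BC on the global constraint. In
\emph{RC mode}, we enforce RC on (\ref{c:chan}) and BC on the rest, and
compare with RC on the global constraint. The decomposition \emph{simulates}
the global constraint iff, in each mode and from any domains of $X$ and $N$,
either both fail or their closures agree on $X$ and $N$.

A \emph{fixpoint} is any family of non-empty subdomains on which the
decomposition has the consistency required by the mode. A \emph{candidate} is
either $N=p$ with $p\in\dom(N)$, or $X_i=v$ with $v$ a bound of $X_i$ (in RC
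mode, with any $v\in\dom(X_i)$). We begin with a routine reduction.

\begin{lemma}\label{lem:reduce}
Each of the three decompositions simulates its global constraint, provided
that at every fixpoint every candidate has a bound support on that global
constraint.
\end{lemma}
\begin{proof}
By the proviso, every fixpoint restricts to BC (RC) domains for the global
constraint. So the decomposition prunes at least as much.

Conversely, suppose the global constraint has a closure $D$. Extend each of
its solutions within the ranges of $D$ as follows. Define $A_{ilu}$ by
(\ref{c:chan}), let $M_{lu}$ be the number of values used in $[l,u]$, and let
$E_{lu}=\sum_j A_{jlu}-M_{lu}$. These numbers lie in the initial domains and
satisfy the posted constraints. Keep $D$ on $X$ and $N$, and give each
introduced variable the set of values it takes in these extensions. The
extensions supply every bound support required, so we have a fixpoint. Hence
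the decomposition prunes nothing from $D$. \qed
\end{proof}

\subsection{Decomposition into \atmost and \atleast}

Given a candidate, shrink the range of its variable to the candidate value,
and leave the other ranges as they are. Write $R_1,\ldots,R_n$ and $[a,b]$ for
the resulting intervals for $X_1,\ldots,X_n$ and $N$, and let
$R=R_1\times\cdots\times R_n$. The candidate has a bound support on \atmost
iff some $S\in R$ has $\card(S)\le b$. It has one on \atleast iff some
$T\in R$ has $\card(T)\ge a$. A known interpolation argument combines the two.

\begin{lemma}[after \cite{nvalue,filtering}]\label{lem:walk}
A candidate with bound supports on \atmost and on \atleast has a bound support
on \nvalue.
\end{lemma}
\begin{proof}
Turn $S$ into $T$ one variable at a time. Each step stays in $R$ and changes
$\card$ by at most one. The first assignment with $\card\ge a$ either is $S$
or has $\card=a$. In both cases its $\card$ lies in $[a,b]$. \qed
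\end{proof}

\subsection{Bounds at a fixpoint}

Consider a fixpoint and a candidate. If the candidate is $X_i=v$, we call
$M_{lu}$, $E_{lu}$ and $A_{ilu}$ (for this $i$ only) \emph{raised} whenever
$v\in[l,u]$. If it is $N=p$, no variable is raised. For each introduced
variable $Y$, let
\[
\hat Y=\begin{cases}\max(Y)&\text{if $Y$ is raised,}\\
                    \min(Y)&\text{otherwise.}\end{cases}
\]
We also put $\hat M_{1,0}=\hat E_{1,0}=0$.

\begin{running}
Let $X_1\in[1,2]$, $X_2\in[2,3]$, $X_3\in[3,4]$ and $N=2$. The left table
shows part of the closure of (\ref{c:chan})--(\ref{c:en}). The right table
shows the numbers selected by the candidate $X_2=3$.
\[
\begin{array}{c|cccc}
u&1&2&3&4\\ \hline
M_{1u}&[0,1]&[1,1]&[1,2]&[2,2]\\
E_{1u}&[0,1]&[0,1]&[0,1]&[0,1]
\end{array}
\qquad\qquad
\begin{array}{c|cccc}
u&\;1\;&\;2\;&\;3\;&\;4\;\\ \hline
\hat M_{1u}&0&1&2&2\\
\hat E_{1u}&0&0&1&1
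\end{array}
\]
\end{running}

The next lemma is all that we need to know about a fixpoint. If only one half
of the decomposition is posted, the claims about the other half are omitted.

\begin{lemma}\label{lem:hat}
For every fixpoint and candidate:
\begin{enumerate}
\item[(a)] $\hat A_{jlu}=1$ whenever $R_j\subseteq[l,u]$;
\item[(b)] the numbers $\hat Y$ satisfy (\ref{c:m}) and (\ref{c:e}), and they
satisfy (\ref{c:msum}) and (\ref{c:esum}) with $\ge$ in place of $=$;
\item[(c)] $\hat M_{1d}\le b$ and $a\le n-\hat E_{1d}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If the candidate is $X_j=v$, then $v\in[l,u]$, so $A_{jlu}$ is raised. A
bound support of $X_j=v$ on (\ref{c:chan}) shows that $\max(A_{jlu})=1$. For
any other candidate, $\rng(X_j)=R_j\subseteq[l,u]$, so $A_{jlu}=0$ has no
bound support and $\min(A_{jlu})=1$.

(b) Each of these constraints implies the desired inequality, which has the
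form $Z\ge Y_1+\cdots+Y_m-c$ with $c$ constant. At most one $Y_h$ is raised,
and if one is, then so is $Z$. Take a bound support of $Y_h=\max(Y_h)$ if
$Y_h$ is raised, and of $Z=\min(Z)$ if no term is raised. In this support the
value of $Z$ is at most $\hat Z$, and the value of every term $Y_g$ is at
least $\hat Y_g$. Hence $\hat Z\ge\hat Y_1+\cdots+\hat Y_m-c$.

(c) For a candidate $X_i=v$ we have $[a,b]=\rng(N)$. The claims follow because
the bounds $\hat M_{1d}$ and $\hat E_{1d}$ have bound supports on (\ref{c:mn})
and (\ref{c:en}). For a candidate $N=p$ we have $a=b=p$. Bound supports of
$\min(N)$ on (\ref{c:mn}) and of $\max(N)$ on (\ref{c:en}) give
$\min(M_{1d})\le\min(N)\le p$ and $p\le\max(N)\le n-\min(E_{1d})$. \qed
\end{proof}

\section{\atmost constraint}

To support a candidate on \atmost, we use only the values $t$ at which
$\hat M_{1t}$ increases.

\begin{running}
For $X_2=3$, the increases occur at $2$ and $3$. Each $R_j$ contains one of
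these, and we obtain $S=(2,3,3)$.
\end{running}

\begin{theorem}\label{thm:most}
Constraints (\ref{c:chan})--(\ref{c:mn}) simulate \atmost. In either mode they
take $O(nd^2)$ space and $O(nd^3)$ time down a branch.
\end{theorem}
\begin{proof}
Consider a fixpoint and a candidate. By Lemma~\ref{lem:hat}(b), for all $j$
and $l\le u$,
\[
\hat M_{1u}-\hat M_{1(l-1)}\;\ge\;\hat M_{lu}\;\ge\;\hat A_{jlu}\;\ge\;0 .
\]
So the integers $0=\hat M_{1,0},\hat M_{11},\ldots,\hat M_{1d}$ never
decrease. By Lemma~\ref{lem:hat}(c), the set
$V=\{t\mid \hat M_{1t}>\hat M_{1(t-1)}\}$ has at most $b$ elements. Taking
$[l,u]=R_j$ and using Lemma~\ref{lem:hat}(a), we see that $R_j$ meets $V$. Give
each $X_j$ a value in $R_j\cap V$. This is an $S\in R$ with $\card(S)\le b$,
so Lemma~\ref{lem:reduce} applies.

Each of the $O(nd^2)$ constraints (\ref{c:chan}) and (\ref{c:m}) sees $O(d)$
domain changes. Each of the $O(d^2)$ constraints (\ref{c:msum}) sees $O(n)$,
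and (\ref{c:mn}) sees $O(n+d)$. All have constant size and handle a change in
constant time, apart from $O(d)$ time in total for the values that a
constraint (\ref{c:chan}) removes. Summing gives the stated costs. \qed
\end{proof}

\section{\atleast constraint}

To support a candidate on \atleast, we let the increase of $\hat E_{1t}$ at
$t$ limit the repetitions of $t$. That is, we use $t$ at most
$c_t=1+\hat E_{1t}-\hat E_{1(t-1)}$ times.

\begin{running}
For $X_2=3$, the capacities are $(c_1,\ldots,c_4)=(1,1,2,1)$. Giving each
$X_j$ in turn the smallest value of $R_j$ with spare capacity, we obtain
$T=(1,3,3)$.
\end{running}

\begin{theorem}\label{thm:least}
Constraints (\ref{c:chan}) and (\ref{c:e})--(\ref{c:en}) simulate \atleast. In
either mode they take $O(nd^2)$ space and $O(nd^3)$ time down a branch.
\end{theorem}
\begin{proof}
Consider a fixpoint and a candidate. Lemma~\ref{lem:hat}(b) gives
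$\hat E_{1u}-\hat E_{1(l-1)}\ge\hat E_{lu}\ge0$. Hence every $c_t\ge1$ and, by
Lemma~\ref{lem:hat}(b) and (a),
\begin{equation}\label{eq:room}
\sum_{t=l}^u c_t\;\ge\;(u-l+1)+\hat E_{lu}\;\ge\;\sum_{j=1}^n\hat A_{jlu}
\;\ge\;|\{j\mid R_j\subseteq[l,u]\}| .
\end{equation}
Call $t$ \emph{full} once it has been used $c_t$ times. Go through the
variables in non-decreasing order of $\max R_j$, and give $X_j$ the smallest
value in $R_j$ that is not full.

Suppose we reach a variable $X_j$ for which all of $R_j$ is full. Let
$u=\max R_j$, and let $[l,u]\supseteq R_j$ be the longest interval of full
values ending at $u$. Exactly $\sum_{t=l}^u c_t$ earlier variables received
values in $[l,u]$. Let $X_h$ be one of them. By the ordering,
$\max R_h\le u$. Also $\min R_h\ge l$, since otherwise $R_h$ contains $l-1$,
which is still not full, and $X_h$ would have received a value below $l$. So
all these $R_h$ lie in $[l,u]$, and so does $R_j$. This contradicts
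(\ref{eq:room}).

We therefore obtain a complete assignment $T\in R$. At most $c_t-1$ variables
take $t$ after its first use. By Lemma~\ref{lem:hat}(c),
\[
\card(T)\;\ge\;n-\sum_{t=1}^d(c_t-1)\;=\;n-\hat E_{1d}\;\ge\;a ,
\]
so Lemma~\ref{lem:reduce} applies.

Constraints (\ref{c:chan}), (\ref{c:esum}) and (\ref{c:en}) cost the same as
their counterparts in Theorem~\ref{thm:most}. Each of the $O(d^2)$ constraints
(\ref{c:e}) takes $O(n)$ space and time. Indeed, it updates
$\sum_j\min(A_{jlu})-(u-l+1)$ over $O(n)$ domain changes, and it sets the
unfixed $A_{jlu}$ to $0$ just once, when this quantity reaches
$\max(E_{lu})$. \qed
\end{proof}

We can now put the two halves together.

\begin{theorem}\label{thm:nvalue}
Constraints (\ref{c:chan})--(\ref{c:en}) simulate \nvalue. In either mode they
take $O(nd^2)$ space and $O(nd^3)$ time down a branch.
\end{theorem}
\begin{proof}
A fixpoint of (\ref{c:chan})--(\ref{c:en}) is a fixpoint of each half. The two
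preceding proofs give every candidate bound supports on \atmost and \atleast.
Apply Lemma~\ref{lem:walk} and then Lemma~\ref{lem:reduce}. The costs add up.
\qed
\end{proof}

Note that the supports exist at every fixpoint, however it was reached. They
are therefore still available when other constraints prune the introduced
variables. The proof in \cite{nvalue} assumes that this does not happen to
$E_{1d}$.

\section{Faster decompositions}

Only (\ref{c:chan}) and (\ref{c:m}) cost more than $O(nd^2)$, and the
construction of supports used (\ref{c:chan}) only in Lemma~\ref{lem:hat}(a).
We can thus switch to cheaper channeling, in the manner of the bound and range
encodings in \cite{alldiff,asp}. Keep (\ref{c:chan}) only when $l=1$ or $l=u$,
and add for each $i$:
\begin{align}
&A_{i1u}=A_{i1(l-1)}+A_{ilu} && 1<l\le u\le d \label{c:asum}\\
&A_{ilu}\ge A_{i(l+1)u},\qquad A_{ilu}\ge A_{il(u-1)}
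  && 1\le l<u\le d \label{c:amono}
\end{align}
Where (\ref{c:m}) is posted, replace it by $M_{lu}\ge U_{lu}$ and
$U_{lu}\ge A_{ilu}$, with one new 0/1 variable $U_{lu}$ for each interval.

\begin{theorem}\label{thm:fast}
With these changes, the three decompositions simulate \atmost, \atleast and
\nvalue. In either mode they take $O(nd^2)$ space and $O(nd^2)$ time down a
branch.
\end{theorem}
\begin{proof}
The extensions in Lemma~\ref{lem:reduce} satisfy the new constraints if we put
$U_{lu}=\min(1,M_{lu})$. In Lemma~\ref{lem:hat}(b), we raise $U_{lu}$ together
with $M_{lu}$, and the same argument gives
$\hat M_{lu}\ge\hat U_{lu}\ge\hat A_{jlu}$. Part (c) is unaffected. For part
(a), let $R_j\subseteq[l,u]$. If the candidate is $X_j=v$, then (\ref{c:chan})
gives $\max(A_{jvv})=1$, and BC on (\ref{c:amono}) passes this to every
interval containing $v$. Otherwise (\ref{c:chan}) fixes $A_{j1u}=1$, which
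suffices if $l=1$. If $l>1$, it also fixes $A_{j1(l-1)}=0$, and
(\ref{c:asum}) fixes $A_{jlu}=1$. The supports are now built as before.

The $O(nd)$ remaining constraints (\ref{c:chan}) cost $O(d)$ each. The
$O(d^2)$ constraints $M_{lu}\ge U_{lu}$ cost $O(n)$ each. The other $O(nd^2)$
new constraints involve at most three 0/1 variables, so they cost $O(1)$ each.
\qed
\end{proof}

\section{Other related work}

Pachet and Roy introduced \nvalue \cite{pachet}. Propagators were given by
Beldiceanu \cite{beldiceanu} and by Bessiere {\it et al.} \cite{filtering}.
Constraints (\ref{c:chan})--(\ref{c:en}) and the results in
Theorems~\ref{thm:most} to~\ref{thm:nvalue} are due to \cite{nvalue}, which
builds on decompositions of \alldiff and \textsc{GCC} \cite{alldiff}.

Several ideas in our proof have earlier sources. For suitably monotone
constraints, it is well known that taking all maxima, or all minima, after
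propagation gives a solution \cite{ac5,maxclosed}. Lemma~\ref{lem:hat} is a
variation in which the candidate value decides which bound each variable
takes. Recovering an assignment from the increments of cumulative sums is
familiar from the \textsc{Sequence} constraint \cite{sequence,encodings}.
Inequalities between the bounds of sums like (\ref{c:msum}) are chained in
\cite{overlap}, there to show that failure or pruning occurs. The greedy pass
in Theorem~\ref{thm:least} is a standard way to match intervals to points. It
goes back to work of Glover \cite{glover}, and such passes underlie the BC
propagators for \alldiff and \textsc{GCC} \cite{puget,gcc}.

As for Theorem~\ref{thm:fast}, the $O(nd^2)$ bound is obtained in
\cite{nvalue}, with different channeling, for BC on both halves and for RC on
\atmost. For RC on \alldiff, it is noted in \cite{alldiff} that a solver with
finer wake-up conditions also attains it. Linking each interval to its two
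largest proper subintervals, as in (\ref{c:amono}), comes from the range
encoding of Drescher and Walsh \cite{asp}.

\section{Conclusions}

We have given a short proof that the decomposition of \cite{nvalue} achieves
exactly bound or range consistency on \nvalue and on each of its halves. The
proof rests on one feature of the decomposition: a candidate $X_i=v$ concerns
at most one term in each sum. Bound consistency on the individual sums is then
enough to construct a support for the global constraint. It would be
interesting to see which other decompositions with interval counters can be
analysed in this way.

\end{document}
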